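\documentclass[preprint,12pt]{elsarticle}
\biboptions{numbers,sort&compress}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\hypersetup{hidelinks}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\id}{id}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathcal T}
\newcommand{\GG}{\mathcal G}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{Domination of increments for tail control under random Lipschitz bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We give a short proof of Louart's concentration theorem for maps whose
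increments are bounded by a product of random Lipschitz controls, with the
same logarithmic integrability assumption and the same constants.
We first show that, when the controls have log-integrable tail profiles, the
increment of a real Lipschitz observation of such a map is dominated with
high probability by the increment of a single Lipschitz function.
This step uses no concentration hypothesis.
We then obtain the tail bound from a union bound, and the moment bound from
the P\'olya--Knopp inequality.
\end{abstract}
\end{frontmatter}

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}

This note concerns Louart's theorem on randomized Lipschitz control
\cite[Theorem~3.6]{Louart}, the main concentration result of that paper.
Call a nonincreasing function $q$ from $I=(0,1)$ to $[0,\infty)$ a
\emph{profile}. For a random variable $X\geq0$, we write
\begin{equation}\label{eq:order}
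 \TT[X]\leq q
 \quad\Longleftrightarrow\quad
 \forall u\in I:\qquad \PP(X>q(u))\leq u.
\end{equation}
In \cite{Louart}, the left side is an inequality between maximally monotone
operators. Lemma~\ref{lem:operators} checks that the two meanings agree, so
we can work with ordinary functions.

Throughout, $Z$ is a random variable in a metric space $(E,d_E)$, $Z'$ is an
independent copy, and, for measurable $f:E\to\R$,
\[
 \Delta f:=|f(Z)-f(Z')|.
\]
Suppose that $\TT[\Delta f]\leq q_\Delta$ for every $1$-Lipschitz $f$, and
that a measurable function $h:E\to\R$ satisfies
\begin{equation}\label{eq:modulus}
 \forall x,y\in E:\qquad
 |h(x)-h(y)|\leq d_E(x,y)\prod_{i=1}^n\max\{\Lambda_i(x),\Lambda_i(y)\},
\end{equation}
where the controls $\Lambda_i\geq0$ obey $\TT[\Lambda_i(Z)]\leq q_i$.
If none of these profiles is identically zero and $\log_+Q$ is integrable,
where $Q=q_\Delta\prod_iq_i$, the theorem states that
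\[
 \forall u\in I:\qquad \PP\bigl(\Delta h>\GG(Q)(u/3)\bigr)\leq u.
\]
Here $\GG(Q)(b)$ is the geometric mean of $Q$ over $(0,b)$.

The usual approach to such bounds is to replace $h$ by a Lipschitz function
that agrees with it on a large set; see Bobkov, Nayar and Tetali
\cite[Section~6]{BNT} or Combes \cite{Combes}. With several controls, this
loses in the constant (Example~\ref{ex:agreement}). Louart reaches the
constant $3$ by a two-sided extension estimate \cite[Lemma~3.5]{Louart}.
It uses both extremal extensions of $h$, distinguishes cases according to
the positions of $Z,Z'$ and the sign of the increment, combines the cases in
an inequality between indicators, and exchanges the two copies to cover the
remaining cutoff levels. Profiles with zeros are then treated by
regularization and a passage to the limit. We know of no other proof with
this constant.

Our observation is that the Lipschitz function need not agree with $h$.
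It is enough for its increment to be larger. Rename the two copies
$Z_-,Z_+$ in increasing order of $h$. One infimal envelope $f$ then satisfies
\[
 f(Z_-)\leq h(Z_-)\leq h(Z_+)\leq f(Z_+)
\]
with high probability (Lemma~\ref{lem:envelope}). This chain replaces the two
extensions, the case distinctions and the symmetrization. It also separates
the construction from the concentration hypothesis: when each $\log_+q_i$ is
integrable, Proposition~\ref{prop:domination} provides, for every $b\in I$,
a $1$-Lipschitz function $f$ such that
\[
 \PP\Bigl(\Delta h>\GG\bigl(\textstyle\prod_iq_i\bigr)(b)\,\Delta f\Bigr)
 \leq2b.
\]
This statement appears to be new. The tail bound of Theorem~\ref{thm:main}
follows by applying the concentration hypothesis once, to $f$. No
regularization of the profiles is needed.

Several ingredients are taken from earlier work. The logarithmic weight in
\eqref{eq:weight}, the averaging over two complementary cutoffs, and the use
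of the P\'olya--Knopp inequality for moments come from Louart's proof.
The weight is a logarithmic form of the excess term in Rockafellar and
Uryasev's formula for expected shortfall \cite{RU}. Our choice of a single
good cutoff is the familiar threshold rounding of a fractional vertex cover
in a bipartite graph; see, for instance, \cite{Chakrabarty}. The envelope is
given by McShane's formula \cite{McShane}, which we apply on a set where $h$
may fail to have the required Lipschitz constant.

\tableofcontents

\section{Tail profiles and geometric averaging}\label{sec:profiles}

We collect the standard facts used below. For every nondecreasing
$\varphi:[0,\infty)\to[0,\infty)$,
\begin{equation}\label{eq:expectation}
 \TT[X]\leq q\quad\Longrightarrow\quad
 \E[\varphi(X)]\leq\int_0^1\varphi(q(u))\,du.
\end{equation}
Indeed, fix $t\geq0$ and let $\ell$ be the length of $\{\varphi\circ q>t\}$.
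For $\ell<u<1$ we have $\varphi(q(u))\leq t$, so
$\PP(\varphi(X)>t)\leq\PP(X>q(u))\leq u$. Hence
$\PP(\varphi(X)>t)\leq\ell$, and we integrate in $t$.

\begin{definition}[Geometric mean operator]\label{def:geometric}
Write $\log_+=\max\{\log,0\}$, $\log0=-\infty$ and $\exp(-\infty)=0$.
A profile $q$ is \emph{log-integrable} if $\int_0^1\log_+q<\infty$.
In that case, set
\[
 \forall u\in I:\qquad
 \GG(q)(u)=\exp\left(\frac1u\int_0^u\log q\right)
          =\exp\left(\int_0^1\log q(uv)\,dv\right).
\]
\end{definition}

The last expression shows that $\GG(q)$ is a profile and that, for
log-integrable $q$ and $\tilde q$,
\begin{equation}\label{eq:geometric}
 q\leq\GG(q),\qquad \GG(q\tilde q)=\GG(q)\GG(\tilde q).
\end{equation}

\begin{lemma}[P\'olya--Knopp inequality \cite{HLP}]\label{lem:PK}
If $q$ is a log-integrable profile and $r>0$, then
$\int_0^1\GG(q)^r\leq\mathrm e\int_0^1q^r$.
\end{lemma}
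The classical argument is recalled in Section~\ref{app:PK}.

\section{Domination of increments and tail control}\label{sec:main}

\subsection{A one-sided envelope estimate}

\begin{lemma}[Domination by one envelope]\label{lem:envelope}
Let $h:E\to\R$ and $U:E\to[0,\infty)$ be measurable, and let $K,b>0$ and
$s\geq0$. Suppose that $\E[U(Z)]\leq bs$ and
\begin{equation}\label{eq:pairs}
 \forall x,y\in E:\quad
 U(x)+U(y)\leq s\ \Longrightarrow\ |h(x)-h(y)|\leq Kd_E(x,y).
\end{equation}
Then some $1$-Lipschitz $f:E\to\R$ satisfies $\PP(\Delta h>K\Delta f)\leq2b$.
\end{lemma}

\begin{proof}
We may assume that $K=1$ and $2b<1$. Let $(Z_-,Z_+)$ be $(Z,Z')$ if
$h(Z)\leq h(Z')$, and $(Z',Z)$ otherwise. For $0\leq\rho\leq s$, consider the
event
\[
 \Omega_\rho=\{U(Z_-)\leq\rho\leq s-U(Z_+)\}.
\]
The levels $\rho$ at which it fails form a set of length at most
$U(Z_-)+U(Z_+)=U(Z)+U(Z')$, so $\int_0^s\PP(\Omega_\rho^c)\,d\rho\leq2bs$.
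We can therefore fix $\rho$ with $\PP(\Omega_\rho^c)\leq2b$. (If $s=0$, then
$U(Z)=0$ almost surely and $\rho=0$ works.) Set
\[
 f(x)=\inf\{h(y)+d_E(x,y):\ U(y)\leq\rho\}.
\]
On $\Omega_\rho$, the point $y=Z_-$ is admissible in this infimum. Moreover,
every admissible $y$ has $U(Z_+)+U(y)\leq s$, hence
$h(Z_+)\leq h(y)+d_E(Z_+,y)$. Thus
\begin{equation}\label{eq:chain}
 f(Z_-)\leq h(Z_-)\leq h(Z_+)\leq f(Z_+)\qquad\text{on }\Omega_\rho.
\end{equation}
The triangle inequality gives $f(x)\leq f(x')+d_E(x,x')$ in the extended real
line. Since $\Omega_\rho$ is nonempty, \eqref{eq:chain} shows that $f<\infty$
somewhere and $f>-\infty$ somewhere. So $f$ is finite and $1$-Lipschitz, and
$\Delta h\leq\Delta f$ on $\Omega_\rho$.
\end{proof}

\subsection{Products of random controls}

\begin{proposition}[Domination of increments]\label{prop:domination}
Let $h:E\to\R$ and $\Lambda_1,\ldots,\Lambda_n:E\to[0,\infty)$ be measurable
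and satisfy \eqref{eq:modulus}. Let $q_1,\ldots,q_n$ be log-integrable
profiles with $\TT[\Lambda_i(Z)]\leq q_i$. For every $b\in I$, there is a
$1$-Lipschitz $f:E\to\R$ such that
\begin{equation}\label{eq:domination}
 \PP\Bigl(\Delta h>\GG\bigl(\textstyle\prod_iq_i\bigr)(b)\,\Delta f\Bigr)
 \leq2b.
\end{equation}
\end{proposition}

\begin{proof}
Put $c_i=q_i(b)$. If some $c_i$ is zero, then $\Lambda_i(Z)=\Lambda_i(Z')=0$,
and hence $\Delta h=0$, with probability at least $1-2b$; take $f=0$.
Otherwise, set
\begin{equation}\label{eq:weight}
 U=\sum_i\log_+\frac{\Lambda_i}{c_i},\qquad
 s=\frac1b\sum_i\int_0^b\log\frac{q_i}{c_i}\in[0,\infty).
\end{equation}
Since $q_i\geq c_i$ on $(0,b)$ and $q_i\leq c_i$ on $(b,1)$,
\eqref{eq:expectation} gives $\E[U(Z)]\leq bs$. If $U(x)+U(y)\leq s$, then
\[
 \prod_i\max\{\Lambda_i(x),\Lambda_i(y)\}
 \leq\mathrm e^{U(x)+U(y)}\prod_ic_i
 \leq\mathrm e^{s}\prod_ic_i
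 =\GG\Bigl(\prod_iq_i\Bigr)(b).
\]
Apply Lemma~\ref{lem:envelope} with $K$ equal to this last number.
\end{proof}

We can now prove Louart's theorem. The statement includes the two-parameter
estimate \eqref{eq:twoparameter}, which in \cite{Louart} appears within the
proof.

\begin{theorem}[Randomized Lipschitz control {\cite[Theorem~3.6]{Louart}}]
\label{thm:main}
Consider a measurable map $\Phi$ from $E$ to a metric space $(E',d_{E'})$ and
measurable controls $\Lambda_1,\ldots,\Lambda_n:E\to[0,\infty)$, $n\geq1$,
such that
\[
 \forall x,y\in E:\qquad
 d_{E'}(\Phi(x),\Phi(y))
 \leq d_E(x,y)\prod_{i=1}^n\max\{\Lambda_i(x),\Lambda_i(y)\}.
\]
Let the profiles $q_\Delta,q_1,\ldots,q_n$ satisfy
$\TT[\Delta f]\leq q_\Delta$ for every $1$-Lipschitz $f:E\to\R$, and
$\TT[\Lambda_i(Z)]\leq q_i$ for every $i$. Assume that
$Q=q_\Delta\prod_iq_i$ is log-integrable. Let $h=g\circ\Phi$, where
$g:E'\to\R$ is $1$-Lipschitz.

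If none of the $n+1$ profiles is identically zero, then
\begin{align}
 \forall a,b\in I:\qquad
 &\PP\Bigl(\Delta h>q_\Delta(a)\,
     \GG\bigl(\textstyle\prod_iq_i\bigr)(b)\Bigr)\leq a+2b,
 \label{eq:twoparameter}\\
 \forall u\in I:\qquad
 &\PP\bigl(\Delta h>\GG(Q)(u/3)\bigr)\leq u.
 \label{eq:tail}
\end{align}
The latter reads $\TT[\Delta h]\leq\GG(Q)\circ(\id/3)$ on $I$.
If one of the profiles is identically zero, then $\Delta h=0$ almost surely.
In both cases, whenever $r>0$ and $Q\in L^r(I)$,
\begin{equation}\label{eq:moment}
 \|\Delta h\|_{L^r}\leq(3\mathrm e)^{1/r}\|Q\|_{L^r(I)}.
\end{equation}
\end{theorem}

\begin{proof}
The function $h$ satisfies \eqref{eq:modulus}. Suppose first that no profile
is identically zero. All are then bounded below by a positive constant near
$0$, so each inherits log-integrability from $Q$. Take $f$ from
Proposition~\ref{prop:domination}. Since $\PP(\Delta f>q_\Delta(a))\leq a$, a
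union bound with \eqref{eq:domination} gives \eqref{eq:twoparameter}.
Choosing $a=b=u/3$ and using \eqref{eq:geometric} gives \eqref{eq:tail}.
By \eqref{eq:expectation} and Lemma~\ref{lem:PK},
\[
 \E[(\Delta h)^r]\leq\int_0^1\GG(Q)(u/3)^r\,du
 \leq3\int_0^1\GG(Q)^r\leq3\mathrm e\int_0^1Q^r.
\]

If $q_i\equiv0$ for some $i\leq n$, then $\Lambda_i(Z)=\Lambda_i(Z')=0$, and
so $\Delta h=0$, almost surely. If $q_\Delta\equiv0$, then $\Delta f=0$ almost
surely for each $1$-Lipschitz $f$. Given $b>0$, Lemma~\ref{lem:envelope}
applies for large $M$ with $U=2\cdot\mathbf1_{\{\max_i\Lambda_i>M\}}$, $s=1$
and $K=M^n$. It gives $\PP(\Delta h>0)\leq2b$, and $b$ is arbitrary.
In these cases \eqref{eq:moment} is trivial.
\end{proof}

\subsection{Sharpness of the domination estimate}

The two examples below play no part in the proof. The first shows that the
coefficient $2$ in \eqref{eq:domination} cannot be lowered. The second shows
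that it is lost if domination is replaced by agreement with $h$. Neither
asserts that the constant $3$ in \eqref{eq:tail} is optimal.

\begin{example}[The coefficient $2$]\label{ex:two}
Let $E=\{0,1\}\subset\R$, $0<p<b<1$ and $\PP(Z=1)=p$. Take $n=1$,
$h=\Lambda_1=\id$ and $q_1=\mathbf1_{(0,p)}$. Then $\GG(q_1)(b)=0$, so the
probability in \eqref{eq:domination} equals $2p(1-p)$ for every $f$. Its ratio
to $b$ tends to $2$ when $p\uparrow b$ and then $b\downarrow0$.
\end{example}

\begin{example}[The cost of agreement]\label{ex:agreement}
Let $n\geq2$, $0<b<p<2b<1$ and $E=\{-n\}\cup\{1,\ldots,n\}\subset\R$.
Set $h(-n)=0$ and, for $1\leq i\leq n$,
\[
 \PP(Z=i)=\frac pn,\qquad h(i)=4i,\qquad
 \Lambda_i=1+\mathbf1_{\{i\}},\qquad q_i=1+\mathbf1_{(0,p/n)}.
\]
Condition \eqref{eq:modulus} is an equality between positive points, and it
reads $4i\leq2(i+n)$ between $i$ and $-n$. Here
$K=\GG(\prod_iq_i)(b)=2^{p/b}<4$, so a $K$-Lipschitz function agrees with $h$
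at no more than one positive point. It therefore differs from $h$ at $Z$ or
at $Z'$ with probability at least $1-(1-p+p/n)^2$. As $n\to\infty$ and
$p\uparrow2b$, this tends to $4b(1-b)>2b$.
\end{example}

\appendix
\addtocontents{toc}{\protect\setcounter{tocdepth}{1}}
\renewcommand{\thesubsection}{\Alph{section}.\arabic{subsection}}
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}
\section{Auxiliary proofs}

\subsection{The P\'olya--Knopp inequality}\label{app:PK}

\begin{proof}[Proof of Lemma~\ref{lem:PK}]
We follow the usual argument, which is also given in \cite{Louart}. Since
$\int_0^1\log(\mathrm ev)\,dv=0$, the inequality between geometric and
arithmetic means gives
\[
 \GG(q)(u)^r
 =\exp\left(\int_0^1\log\bigl(\mathrm ev\,q(uv)^r\bigr)\,dv\right)
 \leq\mathrm e\int_0^1v\,q(uv)^r\,dv.
\]
This also holds when the left side is zero. Integrate in $u$ and use
$\int_0^1v\,q(uv)^r\,du=\int_0^vq^r\leq\int_0^1q^r$.
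\end{proof}

\subsection{Equivalence with the operator formulation}\label{app:operators}

This subsection serves only to identify Theorem~\ref{thm:main} with the
statement in \cite{Louart}. Let $A:\R\rightrightarrows\R$ be maximally
nonincreasing. By Minty's theorem \cite{Minty}, each line
$\{(p,t):p-t=\sigma\}$ meets the graph of $A$ in exactly one point, whose
abscissa $J_A(\sigma)$ is continuous in $\sigma$. In particular, $\dom A$ is
an interval. The order of \cite{Louart} is defined by $A\leq B$ if
$J_A\leq J_B$. The operator $\TT[X]$ is the inverse of the survival function
with its jumps filled in, that is, the maximally nonincreasing operator with
graph
\[
 \gra\TT[X]=\{(p,t):\PP(X>t)\leq p\leq\PP(X\geq t)\}.
\]
The following variant of \cite[Lemma~1.17]{Louart} justifies \eqref{eq:order}.

\begin{lemma}[Testing the order on a selection]\label{lem:operators}
Let $A$ be maximally nonincreasing with domain interior $I$, and choose
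$q(u)\in A(u)$ for every $u\in I$. Then $\TT[X]\leq A$ if and only if
$\PP(X>q(u))\leq u$ for every $u\in I$.
\end{lemma}

\begin{proof}
Take $(p,t)\in\gra A$ and $(p',t')\in\gra\TT[X]$ with $p-t=p'-t'$.
If $p'\leq p$, then $t'\leq t$ and $\PP(X>t)\leq\PP(X>t')\leq p$.
If $p'>p$, then $t'>t$ and $\PP(X>t)\geq\PP(X\geq t')>p$.
Thus $\TT[X]\leq A$ holds exactly when $\PP(X>t)\leq p$ for all
$(p,t)\in\gra A$. This implies the condition on $q$.

Conversely, assume that condition and let $(p,t)\in\gra A$, so that
$0\leq p\leq1$. The case $p=1$ is trivial. For $p<u<1$, monotonicity gives
$q(u)\leq t$, hence $\PP(X>t)\leq u$. Let $u\downarrow p$.
\end{proof}

Given input operators as in \cite[Theorem~3.6]{Louart}, choose a selection of
each on $I$. These selections are profiles, and they satisfy the hypotheses of
Theorem~\ref{thm:main} by Lemma~\ref{lem:operators}. Integrals of operators
are defined in \cite{Louart} through selections, and, by monotonicity, an
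operator vanishes on $I$ exactly when its selection does. The upper bound in
\cite{Louart} is the maximal completion of the function
$u\mapsto\GG(Q)(u/3)$ on $I$, and has this function as a selection.
Lemma~\ref{lem:operators} therefore turns \eqref{eq:tail} into the operator
inequality
\[
 \TT[|g(\Phi(Z))-g(\Phi(Z'))|]
 \leq\left.\left[\GG\Bigl(q_\Delta\prod_iq_i\Bigr)\circ(\id/3)\right]\right|_I,
\]
including at jumps and at the endpoints of $I$.

\begin{thebibliography}{9}

\bibitem{Louart}
C.~Louart, A calculus of scalar maximally monotone operators for aggregation
and tail control, arXiv:2402.08206. Numbering refers to the version bearing
this title.

\bibitem{BNT}
S.~Bobkov, P.~Nayar, P.~Tetali, Concentration properties of restricted
measures with applications to non-Lipschitz functions, in: Geometric Aspects
of Functional Analysis, Lecture Notes in Math. 2169, Springer, 2017;
arXiv:1506.06174.

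\bibitem{Combes}
R.~Combes, An extension of McDiarmid's inequality, arXiv:1511.05240.

\bibitem{RU}
R.~T. Rockafellar, S.~Uryasev, Conditional value-at-risk for general loss
distributions, J. Banking Finance 26 (2002) 1443--1471.

\bibitem{Chakrabarty}
D.~Chakrabarty, Vertex cover in bipartite graphs and $k$-partite hypergraphs,
lecture notes on approximation algorithms, Dartmouth College.

\bibitem{McShane}
E.~J. McShane, Extension of range of functions, Bull. Amer. Math. Soc. 40
(1934) 837--842.

\bibitem{HLP}
G.~H. Hardy, J.~E. Littlewood, G.~P\'olya, Inequalities, 2nd ed., Cambridge
University Press, 1952.

\bibitem{Minty}
G.~J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29
(1962) 341--346.

\end{thebibliography}
\end{document}
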